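# A Gradient-Critic Approach to Policy Optimization Without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient critic of Tosatto et al. (2022) recovers the policy gradient from off-policy data if all of the actor's policies have linear action values and the data make the temporal-difference matrix invertible. This leaves open how to obtain such data, and whether a globally good policy can be found. We prove that realizability of the two critics at a *single unknown policy* is enough to compete with that policy. Suppose that its advantage is linear in $d$ known features, and that its gradient critic, taken with respect to the weights of a mixture of $n_p$ arbitrary policies, lies in an unknown space of dimension $\rho$. Then a model-free learner has regret $\tilde O(H^2d^2\rho\sqrt{T\log n_p})$ along one trajectory, where $H$ is the mixing time of that policy or the discount horizon. The learner needs no coverage, simulator, importance weights, or representation of state values. The condition is implied by all-policy linear realizability and by linear Bellman completeness, and can hold when the Bellman rank is exponential in $d+\log n_p$. We also show that a linear dependence on $\rho$ is necessary in the sample complexity. The guarantees are statistical: the algorithm is not computationally efficient.

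## 1 Introduction

Policy gradient methods become sample efficient when they can reuse experience. The obstacle is that the gradient is an average over the states of the target policy, while stored data follow other policies. Tosatto et al. (2022), and independently Ni et al. (2022), proposed to learn the derivative of the action values from a Bellman equation of its own. The estimator of Tosatto et al. is exact at its temporal-difference (TD) fixed point if every policy of the actor has linear action values and the TD matrix is invertible. The second condition presupposes informative data. Global guarantees for policy gradient methods usually make a similar assumption, through a distribution-mismatch coefficient (Agarwal et al., 2021) or by requiring every policy to excite every feature (Abbasi-Yadkori et al., 2019; Wei et al., 2021).

This raises a basic question: what must a critic represent for an agent to gather informative data by itself and match the best policy of its actor? Linear action values for that one policy are not enough (Weisz et al., 2021a; Wang et al., 2021). One can compete with every deterministic policy that has linear state values, but the known method uses a simulator and is exponential in the number of actions (Weisz et al., 2021b). Without a critic, regret grows polynomially with the number of candidate policies (Azar et al., 2013).

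Positive results for online learning therefore constrain a whole family of functions or policies. Bellman completeness constrains the backup of every linear function (Zanette et al., 2020; Golowich and Moitra, 2024; Fan, 2026). Bellman rank constrains the errors of every candidate (Jiang et al., 2017; Du et al., 2021). All-policy realizability constrains the values of every policy. It suffices in layered episodic problems (Weisz et al., 2023; Mhammedi, 2025; Ke et al., 2026), and offline when trajectories have good coverage (Tkachuk et al., 2024; Zheng, 2026).

We show that a condition at one policy suffices, provided that it includes the gradient critic. The reason is that the gradient critic determines the bias of the semi-gradient under every behavior. If it has low dimension, the semi-gradients computed from different batches of data form a low-rank matrix. The learner can test this property for each candidate value critic without ever estimating the gradient critic. We prove that this test makes optimistic elimination terminate after polynomially many rounds.

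To our knowledge, this is the first polynomial guarantee under such a one-policy condition. Even its all-policy special case goes beyond the results above: it gives $\sqrt T$ regret on one trajectory with only the *advantages* linear and no feature excitation.

## 2 The Issue of Coverage

We consider a Markov decision process with finite state and action sets, whose sizes never enter our bounds. The transition kernel is $p$, and the reward $R_t\in[0,1]$ has mean $r(S_t,A_t)$. The learner follows one trajectory of length $T$. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

Fix $H\ge1$. A stationary policy with state-transition matrix $P$ *mixes* if

$$\sum_{t\ge0}\max_{s,s'}\mathrm{TV}\big(P^t(s,\cdot),P^t(s',\cdot)\big)\le H. \tag{1}$$

Its return $J$ is its long-run average reward.

**Discounted Problems.** The objective $(1-\gamma)\mathbb E\sum_t\gamma^tR_t$ used by Tosatto et al. is a special case. Restart from the initial distribution with probability $1-\gamma$ after each step. Every policy then mixes with $H=1/(1-\gamma)$, its stationary distribution is its discounted state distribution, and $J$ is its discounted objective. The action values below equal the discounted ones up to a constant.

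**The Actor.** Given arbitrary stationary policies $\pi_1,\dots,\pi_{n_p}$, let

$$\pi_\theta(a|s)=\sum_k\theta_k\pi_k(a|s),$$

where $\theta$ ranges over a closed subset $\Theta$ of the probability simplex. Our bounds depend on $\log n_p$, so $n_p$ may be exponentially large. For example, the components can be all networks of one architecture with finite-precision weights, and $\Theta$ the set of vertices. The components may alias states and need not include an optimal policy. We write $\partial_k$ for the derivative at $\theta$ in the direction $e_k-\theta$.

**The Two Critics.** If $\pi_\theta$ mixes, its value critic satisfies

$$Q^\theta(s,a)+J(\theta)=r(s,a)+\sum_{s'}p(s'|s,a)V^\theta(s'),\qquad V^\theta(s)=Q^\theta(s,\pi_\theta), \tag{2}$$

where $V^\theta$ vanishes at a fixed reference state. A bar denotes centering, so $\bar Q^\theta(s,a)=Q^\theta(s,a)-Q^\theta(s,\pi_\theta)$ is the advantage.

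The gradient critic is $\Gamma_k^\theta=\partial_kQ^\theta$. Differentiating (2) gives the gradient Bellman equation of Tosatto et al., in the form

$$\Gamma^\theta_k(s,a)+\partial_kJ(\theta)=\sum_{s'}p(s'|s,a)U_k^\theta(s'),\qquad U_k^\theta(s)=\bar Q^\theta(s,\pi_k)+\Gamma_k^\theta(s,\pi_\theta). \tag{3}$$

Appendix A.1 checks that these objects are well defined.

**Semi-Gradient.** Let $\mathbb E_\beta$ denote expectation under a stationary distribution of a behavior policy $\beta$. The semi-gradient is $\mathbb E_\beta[\bar Q^\theta(S,\pi_k)]$. It equals $\partial_kJ(\theta)$ when $\beta=\pi_\theta$ (Sutton et al., 2000), and is biased in general. Correcting it requires data that are informative about $\pi_\theta$. We assume that no such data are given.

## 3 Semi-Gradient Bias Through the Gradient Critic

The two critics give two identities that hold along any trajectory. We omit the superscript $\theta$.

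**Lemma 1 (Off-Policy Identities).** *Let $\pi_\theta$ mix. Under any behavior, the TD errors*

$$Z_t=R_t-J+V(S_{t+1})-Q(S_t,A_t),\qquad Z_{t,k}=U_k(S_{t+1})-\partial_kJ-\Gamma_k(S_t,A_t)$$

*are martingale differences, and*

$$R_t-\bar Q(S_t,A_t)-J=Z_t+V(S_t)-V(S_{t+1}), \tag{4}$$

$$\bar Q(S_t,\pi_k)-\bar\Gamma_k(S_t,A_t)-\partial_kJ=Z_{t,k}+U_k(S_t)-U_k(S_{t+1}). \tag{5}$$

*Proof.* The conditional means vanish by (2) and (3). The right side of (4) is $R_t-J+V(S_t)-Q(S_t,A_t)$. The right side of (5) is $U_k(S_t)-\Gamma_k(S_t,A_t)-\partial_kJ$. Now substitute the definitions of $V$ and $U_k$. ∎

Taking stationary expectations yields

$$J(\theta)=\mathbb E_\beta[R-\bar Q(S,A)],\qquad \mathbb E_\beta[\bar Q(S,\pi_k)]=\partial_kJ(\theta)+\mathbb E_\beta[\bar\Gamma_k(S,A)]. \tag{6}$$

The first equality is the performance-difference identity (Kakade and Langford, 2002; see also Murphy, 2003). The second says that the bias of the semi-gradient is the mean of the centered gradient critic.

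The learner knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$, and a bound $B\ge1$. Its candidate weights are

$$\mathcal W=\big\{\omega:\ \|\omega\|\le B,\ \ |(\phi(s,a)-\phi(s,a'))^\top\omega|\le2H\ \text{ for all }s,a,a'\big\}.$$

The second constraint is automatic for a weight that represents the advantage of a mixing policy.

**Definition 1 (First-Order Realizability).** A parameter $\theta$ is *first-order realizable* with rank $\rho\ge1$ and error $\eta\ge0$ if $\pi_\theta$ mixes and:

- **(R1)** some $\omega\in\mathcal W$ satisfies $|\bar Q^\theta(s,a)-(\phi(s,a)-\phi(s,\pi_\theta))^\top\omega|\le\eta$ for all $s,a$;
- **(R2)** some map $\psi$ into $\mathbb R^\rho$ and vectors $g_k$ satisfy $|\bar\Gamma_k^\theta(s,a)-\psi(s,a)^\top g_k|\le\eta$ for all $s,a,k$.

The map $\psi$ is unknown, and neither it nor the $g_k$ need be bounded. The state values need not be representable.

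## 4 Learning with a Rank Test

A *batch* $D$ is a list of at most $T$ triples $(s,a,R)$. The learner uses one statistic,

$$L_\omega(D,\pi)=\sum_{(s,a,R)\in D}\Big[R+\big(\phi(s,\pi)-\phi(s,a)\big)^\top\omega\Big].$$

A *claim* is a triple $(\theta,\omega,v)\in\Theta\times\mathcal W\times[0,1]$. It asserts that $\pi_\theta$ has critic weights $\omega$ and return $v$. Its *residual* on $D$ is $L_\omega(D,\pi_\theta)-|D|v$.

Given a tolerance $\xi\ge1$, a claim *passes* a buffer $D_1,\dots,D_t$ if it satisfies two tests.

- **Value test.** Its residual on each $D_i$ is at most $\xi$ in absolute value.
- **Rank test.** The $t\times n_p$ matrix $[L_\omega(D_i,\pi_k)]_{i,k}$ is entrywise within $\xi$ of a matrix of rank at most $\rho+1$.

Equation (4) motivates the first test and (5) the second. The rank test depends on the claim only through $\omega$.

Set $q=2d(\rho+1)+2$, and let $m$ be the least positive integer with $2^m>(1+4mqH^2T^2)^q$. Define

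$$M=m\big\lceil d\log_2(1+2B^2T^2)\big\rceil,\qquad \Delta=12\sqrt{dm}\,\xi. \tag{7}$$

Then $m=\tilde O(d\rho)$ and $M=\tilde O(d^2\rho)$. Throughout, $\tilde O$ hides powers of the logarithms of $d,\rho,H,B,T$ and $1/\varepsilon$. A batch *refutes* a claim if the residual exceeds $\Delta$ in absolute value.

> **Algorithm 1 (Optimism with a Rank Test)**
>
> **Input:** $\phi,\Theta,B,H,\rho,\eta$, confidence $\delta\in(0,1)$, and $T\ge2M$.
>
> Set $n=\lfloor T/(2M)\rfloor$, $\iota=\log(8n_pT^2/\delta)$ and $\xi=16H^2\sqrt{n\iota}+3n\eta$. Start with an empty buffer. Repeat until $T$ steps have elapsed:
>
> 1. Choose a passing claim $(\theta,\omega,v)$ with the largest $v$, breaking ties in a fixed way. If there is none, act arbitrarily until the end.
> 2. Follow $\pi_\theta$ from the current state, collecting a new batch $D$, until $D$ refutes the claim or $|D|=n$.
> 3. If $D$ refutes the claim, store it in the buffer.

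The set of passing claims is compact, so the maximum exists.

## 5 Global Guarantees Under Realizability at One Policy

Optimistic elimination is the principle behind OLIVE (Jiang et al., 2017). Its usual analysis requires the residuals of all claims to form a low-rank matrix. Our assumption says nothing about false claims. The following deterministic lemma, which is the main technical step, shows that the rank test supplies the missing structure.

**Lemma 2 (Buffer Size).** *Let $D_1,D_2,\dots$ be arbitrary batches. Suppose that each $D_j$ refutes some claim that passes $D_1,\dots,D_{j-1}$. Then there are at most $M$ batches.*

To see the idea, consider $m$ consecutive refutations and the weights that still pass the rank test afterwards. If these survivors span nearly as much volume as before, each refuted weight is a small linear combination of $2d$ of them. The statistic $L_\omega$ is affine in $\omega$, so the refuted claims inherit a common low-rank structure from the survivors. This structure rules out $m$ refutations. Hence the volume must halve, which can happen only $\tilde O(d)$ times.

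The proof is in Appendix A.2. Weisz et al. (2023) also measure progress by shrinking a set of critic weights through consistency checks. Their checks use linearity in known features for all policies, whereas ours involve an unknown factorization at one policy.

**Theorem 1 (Regret).** *Let $\theta^\star\in\Theta$ be first-order realizable with rank $\rho$ and error $\eta$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$TJ(\theta^\star)-\sum_{t=1}^TR_t\le\tilde O\Big(H^2d^2\rho\sqrt{T\log(2n_p/\delta)}+d\sqrt\rho\,\eta T\Big), \tag{8}$$

*and changes its policy at most $M$ times.*

*Suppose also that every $\pi_\theta$, $\theta\in\Theta$, mixes, as in discounted problems. Then, on the same event, some batch reaches length $n$ without refutation. For the parameter $\hat\theta$ of the first such batch, $J(\theta^\star)-J(\hat\theta)$ is at most the right side of (8) divided by $T$.*

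The proof is in Appendix A.3.

**Remark:** The bound (8) does not require any other policy to mix or to have a representable critic. For discounted problems with $\eta=0$, the theorem finds a policy within $\varepsilon$ of $J(\theta^\star)$ from $\tilde O(H^4d^4\rho^2\log(2n_p/\delta)/\varepsilon^2)$ transitions. The guarantee is global, even when state aliasing creates poor local optima.

### 5.1 Sufficient Conditions

Call a state *critical* for $\theta$ if $\bar Q^\theta(s,\cdot)$ is not identically zero.

**Corollary 1 (Linear Advantages).** *The following hold with $\eta=0$.*

*(a) If every mixture of the components mixes and satisfies (R1), then every $\theta$ is first-order realizable with $\rho=d$.*

*(b) Suppose that every stationary policy mixes and satisfies (R1). Then, for components constructed from the features, the regret against the optimal policy is $\tilde O(H^2d^3\sqrt{T(d+\log(1/\delta))})$. The same holds for discounted linear Bellman complete problems in which every linear action-value function has a weight of norm at most $B$.*

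*(c) If $\pi_\theta$ mixes and satisfies (R1), then (R2) holds whenever $\rho$ is at least the rank of the matrix $[p(s'|s,a)]$ with columns restricted to critical states $s'$.*

The proof is in Appendix A.4. For mixture actors, part (a) turns the realizability hypothesis of Tosatto et al. (2022, Theorem 2) into a global guarantee with no invertibility condition. Part (b) removes both feature excitation and linear state values from the setting of Wei et al. (2021), at the price of computation. Part (c) allows arbitrary dynamics into states where the action does not matter.

The condition is strictly weaker than these global assumptions, as a discounted example shows. From the start, action $i\le N$ leads to state $x_i$. At $x_i$, a safe action leads to a state that pays 1, and a risky action leads to a state $c$. At $c$, a good action pays 1 and a bad action pays 0. All other rewards are zero, and the process is then absorbed. Use two features, indicating the bad action and the risky action.

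The policy that plays safe and good has only one critical state, so it is first-order realizable with $d=2$ and $\rho=1$. Add components $\pi_j$ that go to $x_j$, take the risk only there, and play badly at $c$. Their starting action values are $\gamma^2\mathbb 1\{i\ne j\}$, so representing all their advantages takes at least $N-1$ features. For $\omega=(0,1)$, the mean summand of $L_\omega(\cdot,\pi_j)$ under behavior $\pi_i$ is $-\gamma(1-\gamma)\mathbb 1\{i\ne j\}$. The residual matrix used in a Bellman-rank analysis thus has rank at least $N$ for $N\ge2$.

### 5.2 One Buffer for All Gradients

Lemma 2 also solves the data-collection problem for off-policy gradient estimation.

**Theorem 2 (Uniform Off-Policy Estimation).** *Consider a discounted problem, and let $0<\varepsilon\le1/4$. A learner can collect*

$$\tilde O\big(H^2d^4\rho^2(d+\log(n_p/\delta))/\varepsilon^2\big)$$

*episodes from $\tilde O(d^2\rho)$ behavior policies and return a function $\hat J$ with the following properties, with probability at least $1-\delta$.*

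*For all $\theta\in\Theta$ that are first-order realizable with rank $\rho$ and error zero, simultaneously, $|\hat J(\theta)-J(\theta)|\le\varepsilon$. Under Corollary 1(a), with $\Theta$ the whole simplex, the same data estimate $\partial_kJ(\theta)$ for all $\theta$ and $k$ to within $10\lceil H\log(1/\varepsilon)\rceil^2\varepsilon$.*

The proof is in Appendix A.5. The gradient has $n_p$ coordinates, but the buffer grows only with $\log n_p$.

## 6 Limits for General Actors

Definition 1 differentiates with respect to mixture weights. One might hope to use the internal parameters of any smooth actor instead. This fails even when the action values, and hence their parameter derivatives of every order, are linear at every parameter.

**Theorem 3 (Lower Bound).** *Let $\ell\ge1$ and $1\le N\le e^{\ell/8}$ be integers. There are $N$ discounted MDPs with two actions and $H=16\ell+1$. They share $\ell+4$ features and a $C^\infty$ actor $\{\pi_\vartheta:\vartheta\in\mathbb R^\ell\}$ whose action probabilities are at least $1/32$. The following hold.*

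*(i) In each MDP, every $\pi_\vartheta$ has exactly linear action values, with weights of norm at most $2H$.*

*(ii) There are $N$ fixed parameters such that, in each MDP, one of them has return at least $1/2+1/16$.*

*(iii) For any learner that observes $T$ transitions, even from a simulator, there is an MDP in which its output policy has return at least $1/2+1/32$ with probability at most $(T+16H)/N$.*

The proof is in Appendix A.6. Hiding a target in a hypercube follows Weisz et al. (2022) and Kane et al. (2022). Here a randomized walk keeps the values linear, and a final test state makes every other policy of the actor realizable too.

Taking $N=\lfloor e^{\ell/8}\rfloor$ shows that the realizability hypothesis of Tosatto et al. does not suffice for general smooth actors. Taking the $N$ policies in (ii) as components gives a first-order realizable comparator with $\rho=N$ and $d+H+\log n_p=O(\ell)$. Success with probability $1/2$ then requires $\rho/2-16H$ transitions, so polynomial dependence on $\rho$ is unavoidable.

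Condition (R1) cannot be dropped either. A binary tree of depth $\ell$ with one rewarding leaf has only $\ell$ critical states, yet finding the leaf takes exponentially many trials.

## 7 Conclusion and Future Work

A linear critic at the best policy does not make learning tractable. Adding a low-dimensional gradient critic at that same policy does. The gradient critic never has to be estimated, because it leaves a low-rank pattern in the semi-gradients that the learner can test. This gives one guarantee covering linear advantages, all-policy realizability and Bellman completeness, without coverage.

The method is not practical as stated, and we report no experiments. It searches over all claims and requires bounds on $H$, $\rho$ and $\eta$. Some computational cost is expected, since finding the best deterministic aliased policy is NP-hard even with a known model (Littman, 1994). Open questions include efficient special cases and the gap between $\rho$ and $\rho^2$ in the sample complexity. We also do not know whether Theorem 3 holds for log-linear actors.

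## References

- Abbasi-Yadkori, Y., Bartlett, P., Bhatia, K., Lazić, N., Szepesvári, C., and Weisz, G. POLITEX: Regret bounds for policy iteration using expert prediction. *ICML*, 2019.
- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods. *JMLR*, 2021.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.
- Azar, M. G., Lazaric, A., and Brunskill, E. Regret bounds for reinforcement learning with policy advice. *ECML*, 2013.
- Bhaskara, A., Mahabadi, S., and Vakilian, A. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.
- Du, S., Kakade, S., Lee, J., Lovett, S., Mahajan, G., Sun, W., and Wang, R. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- Fan, C. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
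- Golowich, N. and Moitra, A. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. *COLT*, 2024.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gap in reinforcement learning. *COLT*, 2022.
- Ke, Y., Zhang, Z., and Wang, R. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.
- Littman, M. Memoryless policies: Theoretical limitations and practical results. *SAB*, 1994.
- Mhammedi, Z. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. *COLT*, 2025.
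- Murphy, S. Optimal dynamic treatment regimes. *JRSS B*, 2003.
- Ni, C., Zhang, R., Ji, X., Zhang, X., and Wang, M. Optimal estimation of policy gradient via double fitted iteration. *ICML*, 2022.
- Puterman, M. *Markov Decision Processes*. Wiley, 1994.
- Sutton, R., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 2000.
- Tkachuk, V., Weisz, G., and Szepesvári, C. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*, 2024.
- Tosatto, S., Patterson, A., White, M., and Mahmood, A. R. A temporal-difference approach to policy gradient estimation. *ICML*, 2022.
- Wang, Y., Wang, R., and Kakade, S. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.
- Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., and Jain, R. Learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*, 2021.
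- Weisz, G., Amortila, P., and Szepesvári, C. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021a.
- Weisz, G., Amortila, P., Janzer, B., Abbasi-Yadkori, Y., Jiang, N., and Szepesvári, C. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021b.
- Weisz, G., Szepesvári, C., and György, A. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.
- Weisz, G., György, A., and Szepesvári, C. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.
- Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.
- Zheng, Z. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

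## A Supplement with the Proofs

Appendix A.1 bounds the critics, and A.2 proves Lemma 2. The remaining subsections prove the results in the order stated.

We use the Azuma–Hoeffding inequality in the following form. If each of $n$ martingale differences lies conditionally in an interval of length $c$, their sum exceeds $c\sqrt{n\iota/2}$ with probability at most $e^{-\iota}$.

### A.1 Size of the Critics

Write $\mathrm{sp}(f)=\max f-\min f$.

**Lemma 3.** *If $\pi_\theta$ mixes, then (2) has a unique normalized solution, which is differentiable at $\theta$. Moreover,*

$$\mathrm{sp}(V)\le H,\qquad |Q(s,a)-Q(s,a')|\le2H,\qquad \mathrm{sp}(U_k)\le4H^2.$$

*Proof.* Let $P$ be the state-transition matrix of $\pi_\theta$, and suppose $c+U=f+PU$ for a scalar $c$. Iteration gives $U=\sum_{t<j}P^t(f-c)+P^jU$. Taking differences between two states and letting $j\to\infty$, condition (1) yields $\mathrm{sp}(U)\le H\,\mathrm{sp}(f)$.

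For $f=0$, this forces $U$ to be constant and $c=0$. The normalized square system for $(c,U)$ is therefore nonsingular at $\theta$ and near it. This gives existence, uniqueness and differentiability.

Taking $f=r(\cdot,\pi_\theta)$ gives $\mathrm{sp}(V)\le H$. Equation (2) then bounds action-value differences by $1+H\le2H$. Finally, (3) implies $\partial_kJ+U_k=\bar Q(\cdot,\pi_k)+PU_k$, and $\mathrm{sp}(\bar Q(\cdot,\pi_k))\le4H$. ∎

### A.2 Size of the Buffer

We first record a standard elliptical-potential fact, using the barycentric spanner of Awerbuch and Kleinberg (2008).

**Lemma 4 (Nearly Triangular Matrices).** *Let $F\in\mathbb R^{m\times m}$ have rank at most $q$ and entries bounded by $C$ in absolute value. Let $\alpha>0$. If $|F_{ij}|\le\alpha$ for $i<j$ and $|F_{jj}|\ge\sqrt m\,\alpha$ for all $j$, then $2^m\le(1+mqC^2/\alpha^2)^q$.*

*Proof.* Choose rows forming a basis of the row space of maximum volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. After padding with zeros, $F_{ij}=x_i^\top y_j$ with $x_i\in[-1,1]^q$ and $y_j\in[-C,C]^q$.

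Let $\nu=\alpha^2/(qC^2)$ and $\Lambda_j=\nu I+\sum_{i<j}x_ix_i^\top$. Then

$$y_j^\top\Lambda_jy_j\le\alpha^2+(j-1)\alpha^2\le m\alpha^2.$$

Cauchy–Schwarz and the bound on $F_{jj}$ give $x_j^\top\Lambda_j^{-1}x_j\ge1$. Thus $\det\Lambda_{j+1}\ge2\det\Lambda_j$. Bounding the determinant by the trace gives $2^m\nu^q\le\det\Lambda_{m+1}\le(\nu+m)^q$. ∎

*Proof of Lemma 2.* Suppose there are $M+1$ batches, and let $(\theta_j,\omega_j,v_j)$ be the claim refuted by $D_j$. Let $\mathcal W_t\subseteq\mathcal W$ consist of the weights that pass the rank test on $D_1,\dots,D_t$.

These sets are compact. They decrease with $t$, because deleting a row cannot increase rank. They are nonempty for $t\le M$, because $\omega_{t+1}\in\mathcal W_t$. Allowing repeated vectors, define

$$\Phi_t=\max_{b_1,\dots,b_{2d}\in\mathcal W_t}\det\Big(T^{-2}I+\sum_{l=1}^{2d}b_lb_l^\top\Big).$$

We have $T^{-2d}\le\Phi_t\le(T^{-2}+2B^2)^d$. It suffices to prove

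$$\Phi_{t+m}<\Phi_t/2\qquad\text{whenever }t+m\le M. \tag{9}$$

Indeed, applying (9) $M/m$ times contradicts these two bounds and (7).

Suppose that (9) fails at $t$. Let $b_1,\dots,b_{2d}$ attain $\Phi_{t+m}$, and put $\Sigma=T^{-2}I+\sum_lb_lb_l^\top$. Below, $i$ and $j$ range over $t+1,\dots,t+m$.

**The survivors span the refuted weights.** We use the exchange argument for volumetric spanners (Bhaskara et al., 2023). Since $\sum_lb_l^\top\Sigma^{-1}b_l\le d$, some $l$ has $b_l^\top\Sigma^{-1}b_l\le1/2$. Replace this $b_l$ by $\omega_j$. All the resulting vectors lie in $\mathcal W_t$. The matrix determinant lemma and $\Sigma-b_lb_l^\top\preceq\Sigma$ give

$$2\det\Sigma\ge\Phi_t\ge\det\big(\Sigma-b_lb_l^\top+\omega_j\omega_j^\top\big)\ge\tfrac12\det\Sigma\,\big(1+\omega_j^\top\Sigma^{-1}\omega_j\big).$$

Hence $\omega_j^\top\Sigma^{-1}\omega_j\le3$. With $z_j=\Sigma^{-1}\omega_j$ and $c_{jl}=b_l^\top z_j$, we obtain

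$$\omega_j=\sum_lc_{jl}b_l+T^{-2}z_j,\qquad \sum_lc_{jl}^2+T^{-2}\|z_j\|^2\le3. \tag{10}$$

**The residuals nearly have low rank.** Let $G_i$ be the total reward in $D_i$, and let

$$x_{ij}=\sum_{(s,a,R)\in D_i}\big(\phi(s,\pi_{\theta_j})-\phi(s,a)\big),\qquad \|x_{ij}\|\le2T.$$

Then $L_\omega(D_i,\pi_{\theta_j})=G_i+x_{ij}^\top\omega$. By (10), the residual of claim $j$ on batch $i$ is

$$E_{ij}=\Big(1-\sum_lc_{jl}\Big)G_i-|D_i|v_j+\sum_lc_{jl}L_{b_l}(D_i,\pi_{\theta_j})+T^{-2}x_{ij}^\top z_j.$$

Since $b_l\in\mathcal W_{t+m}$, some matrix $K_l$ of rank at most $\rho+1$ approximates $[L_{b_l}(D_i,\pi_k)]_{i,k}$ to within $\xi$ on all these rows. Averaging columns with the weights $\theta_j$ gives

$$|L_{b_l}(D_i,\pi_{\theta_j})-(K_l\theta_j)_i|\le\xi.$$

Define

$$F_{ij}=\Big(1-\sum_lc_{jl}\Big)G_i-|D_i|v_j+\sum_lc_{jl}(K_l\theta_j)_i.$$

Every column of $F$ lies in the span of $(G_i)_i$, $(|D_i|)_i$ and the columns of $K_1,\dots,K_{2d}$. Thus $F$ has rank at most $q$. By $\xi\ge1$, Cauchy–Schwarz and (10),

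$$|E_{ij}-F_{ij}|\le\xi\Big(\sum_l|c_{jl}|+2\|z_j\|/T\Big)\le\xi\sqrt{3(2d+4)}\le5\sqrt d\,\xi.$$

**Contradiction.** Put $\alpha=6\sqrt d\,\xi$, so that $\Delta=2\sqrt m\,\alpha$. We check the hypotheses of Lemma 4.

- For $i<j$, the value test gives $|F_{ij}|\le\xi+5\sqrt d\,\xi\le\alpha$.
- Refutation gives $|F_{jj}|\ge\Delta-\alpha\ge\sqrt m\,\alpha$.
- Each triple contributes at most $3H$ to a residual in absolute value, so $|F_{ij}|\le3HT+\alpha\le2HT\alpha$.

Lemma 4 yields $2^m\le(1+4mqH^2T^2)^q$, contrary to the definition of $m$. ∎

### A.3 Regret

*Proof of Theorem 1.* Let $\omega^\star,\psi,g_k$ witness Definition 1 at $\theta^\star$.

**The true claim always passes.** Apply Lemma 1 at $\theta^\star$. By Lemma 3, each TD error lies conditionally in an interval of length at most $4H^2$. The telescoping terms in (4) and (5) sum to at most $4H^2$ in absolute value over any time interval.

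Take a union bound over at most $T^2$ time intervals, $n_p+1$ sequences and two signs. With probability at least $1-\delta/2$, the left sides of (4) and (5) each sum to at most $8H^2\sqrt{n\iota}$ in absolute value, for every $k$ and every interval of length at most $n$.

Every batch $D$ is such an interval. By (R1),

$$|L_{\omega^\star}(D,\pi_{\theta^\star})-|D|J(\theta^\star)|\le8H^2\sqrt{n\iota}+n\eta\le\xi.$$

Also by (R1), each summand of $L_{\omega^\star}(D,\pi_k)$ is within $2\eta$ of $R-\bar Q(s,a)+\bar Q(s,\pi_k)$. Adding (4) and (5) and using (R2),

$$\Big|L_{\omega^\star}(D,\pi_k)-|D|\big(J(\theta^\star)+\partial_kJ(\theta^\star)\big)-\sum_{(s,a,R)\in D}\psi(s,a)^\top g_k\Big|\le\xi.$$

The subtracted terms form a matrix in $(D,k)$ of rank at most $\rho+1$. Thus $(\theta^\star,\omega^\star,J(\theta^\star))$ always passes, and every chosen claim has $v\ge J(\theta^\star)$.

**Summing over batches.** By Lemma 2, at most $M$ batches are stored. The claim changes only at those times. Since $n\ge T/(4M)$, at most $4M$ other batches have length $n$. Including the last batch, there are at most $5M+1$.

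By the stopping rule, each claim has absolute residual at most $\Delta+3H$ on its own batch. Let $(\theta_t,\omega_t,v_t)$ be the claim in use at time $t$. Summing residuals gives

$$\sum_t(v_t-R_t)\le(5M+1)(\Delta+3H)+\sum_t\big(\phi(S_t,\pi_{\theta_t})-\phi(S_t,A_t)\big)^\top\omega_t.$$

The last sum is a martingale, with increments set to zero if no claim passes. It is at most $2H\sqrt{T\iota}$ except with probability $\delta/8$. Since $n\le T/(2M)$,

$$M\Delta=O\Big(\sqrt{dm}\,\big(H^2\sqrt{MT\iota}+\eta T\big)\Big).$$

Both $dm$ and $M$ are $\tilde O(d^2\rho)$, which proves (8).

**Returning a policy.** Stored batches occupy at most $Mn\le T/2$ steps. A final unfinished batch occupies fewer than $T/2$. Hence some batch reaches length $n$ without refutation.

Suppose all policies of the actor mix. During a batch with claim $(\theta,\omega,v)$, the variables

$$R_t-J(\theta)+V^\theta(S_{t+1})-V^\theta(S_t)+\big(\phi(S_t,\pi_\theta)-\phi(S_t,A_t)\big)^\top\omega$$

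are martingale differences with conditional range at most $4H$. Stop this martingale at the end of the batch, and take a union bound over at most $T$ batches. Except with probability $\delta/8$, every batch satisfies

$$L_\omega(D,\pi_\theta)-|D|J(\theta)\le4H\sqrt{n\iota/2}+H\le\xi.$$

An unrefuted batch of length $n$ also has $L_\omega(D,\pi_\theta)\ge nv-\Delta$. Therefore $J(\hat\theta)\ge J(\theta^\star)-2\Delta/n$, and $n\ge T/(4M)$ gives the stated bound. The three failure probabilities sum to less than $\delta$. ∎

### A.4 Sufficient Conditions

*Proof of Corollary 1.* **(a)** Every $Q^\theta$ belongs to the finite-dimensional space of functions $\phi(s,a)^\top\omega+b(s)$, with $b$ arbitrary. So do its difference quotients along segments of the simplex, and hence their limits $\Gamma_k^\theta$. Centering removes $b$. Thus (R2) holds with $\psi(s,a)=\phi(s,a)-\phi(s,\pi_\theta)$.

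**(b)** Take a $1/T$-net of the radius-$B$ ball with at most $(1+4BT)^d$ points. By perturbing a finer net, choose it so that no point produces a tie between distinct feature vectors at any state. Let the components be the greedy policies of these points. Then $\log n_p=\tilde O(d)$.

There is an optimal policy whose advantage satisfies $\max_a\bar Q^*(s,a)=0$ at every state (Puterman, 1994, Chapters 6 and 8). Under either hypothesis, this advantage is linear with a weight of norm at most $B$. The greedy policy $\pi$ of a nearest net point has $\bar Q^*(s,\pi)\ge-2/T$. By (6), its return is within $2/T$ of optimal. Under the first hypothesis, part (a) and Theorem 1 finish the proof.

Bellman completeness means that

$$r(s,a)+\gamma\,\mathbb E\big[\max_{a'}\phi(S',a')^\top\omega\,\big|\,s,a\big]$$

is linear in $\phi(s,a)$ for every $\omega$, where the expectation excludes restarts. The greedy feature is constant in $\omega$ near each net point. The Bellman operator of that greedy policy therefore preserves linearity on an open set of weights. Being affine, it preserves linearity for all weights; compare Golowich and Moitra (2024). The operator of a mixture is the corresponding average of these operators, so its fixed point is linear. Part (a) applies again.

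**(c)** By (3), $\Gamma_k^\theta$ is an action-value function of $\pi_\theta$ for the reward

$$r_k(s,a)=\sum_{s'}p(s'|s,a)\bar Q^\theta(s',\pi_k).$$

Only critical states contribute, so all the $r_k$ lie in the span of the restricted columns. For a fixed mixing policy, the map from rewards to advantages is linear. The $\bar\Gamma_k^\theta$ therefore span a space of no larger dimension. ∎

### A.5 Uniform Estimation

*Proof of Theorem 2.* The last triple before a restart is a sample from the discounted occupancy of the behavior policy. Form each batch from $n$ independent episodes in this way. Define $m$ and $M$ with $T=n$, and use (7) with

$$\xi=7H\sqrt{n\iota'},\qquad \iota'=\log\big(4\cdot5^dn_p(M+1)/\delta\big).$$

Choose $n=\tilde O(H^2d^2\rho(d+\log(n_p/\delta))/\varepsilon^2)$ large enough that $4\Delta/n\le\varepsilon$.

While two passing claims share a parameter $\theta$ and have values more than $\varepsilon$ apart, collect a batch under $\pi_\theta$ and store it. Stop in any case after $M+1$ batches. Let $\hat J(\theta)$ be the value of any passing claim for $\theta$, or zero if there is none.

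**Concentration.** The set $\mathcal W$ is a symmetric convex body. In the norm it defines, it has a $1/2$-net of size at most $5^d$. The maximum absolute value of a linear function on $\mathcal W$ is at most twice its maximum absolute value on this net.

Apply Hoeffding's inequality to the rewards, and to the feature terms for each net point and component. With probability at least $1-\delta$, every batch satisfies

$$|L_\omega(D,\pi_k)-\mathbb EL_\omega(D,\pi_k)|\le(1+8H)\sqrt{n\iota'/2}\le\xi$$

for all $\omega\in\mathcal W$ and all $k$. The expectation is conditional on the behavior chosen. Averaging extends the bound to every mixture.

**Values.** By (6), the true claim of every first-order realizable parameter passes both tests. For a batch collected under $\pi_\theta$, we have $\mathbb EL_\omega(D,\pi_\theta)=nJ(\theta)$ for every $\omega$. The residuals of the two conflicting claims therefore differ by more than $n\varepsilon-2\xi\ge2\Delta$, so one claim is refuted. By Lemma 2, the loop ends with no conflict after at most $M$ batches. This proves the bound on $\hat J$ and the episode count.

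**Gradients.** Fix $\theta$ and $k$. For $x\in[0,1]$, write

$$f(x)=J\big((1-x)\theta+xe_k\big)=(1-\gamma)\sum_{t\ge0}\gamma^th_t(x),$$

where $h_t(x)$ is the expected reward at time $t$ without restarts. It is a polynomial of degree at most $t+1$. Coupling the first $t+1$ actions shows that $|h_t'|\le t+1$.

Let $u=\lceil H\log(1/\varepsilon)\rceil\ge H$, and let $f_u$ retain the terms with $t<u$. On $[0,1]$,

$$|f-f_u|\le\gamma^u\le\varepsilon,\qquad |f'-f_u'|\le(u+H)\varepsilon.$$

Choose a polynomial $g$ of degree at most $u$ that is within $2\varepsilon$ of $\hat J$ along this segment. One exists, since $f_u$ qualifies. Then $\|g-f_u\|_\infty\le4\varepsilon$.

Markov's polynomial inequality states that $\|h'\|_\infty\le2u^2\|h\|_\infty$ on $[0,1]$ for every polynomial $h$ of degree at most $u$. Hence

$$|g'(0)-\partial_kJ(\theta)|\le8u^2\varepsilon+(u+H)\varepsilon\le10u^2\varepsilon.\qquad ∎$$

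### A.6 Lower Bound

*Proof of Theorem 3.* We use ordinary discounted values, with $\gamma=16\ell/(16\ell+1)$.

Choose a code $\mathcal C\subseteq\{\pm1\}^\ell$ of size $N$ whose distinct words have inner product less than $\ell/2$. Greedy selection succeeds, because each word excludes at most an $e^{-\ell/8}$ fraction of the cube. The target sets $\{u:u^\top c\ge3\ell/4\}$, $c\in\mathcal C$, are Hamming balls of radius $\ell/8$ whose centers are more than $\ell/4$ apart. They are therefore disjoint.

**The MDPs.** The actions are $\pm1$. There are three kinds of states:

- walk states $(u,i)$, with $u\in\{\pm1\}^\ell$ and $1\le i\le\ell$;
- a test state $z_c$ for each $c\in\mathcal C$;
- absorbing states $\top$, $\bot$ and $\circ$.

The reward is 1 at $\top$, 0 at $\bot$, and $1/2$ elsewhere. The initial state is a uniform walk state. At every test state, action $+1$ leads to $\top$ and action $-1$ to $\bot$.

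At $(u,i)$, action $a$ forms the string $u'$ by setting coordinate $i$ to $a$. In the MDP indexed by $c$, put $y'=c^\top u'/\ell$. If $y'<3/4$, the next state is $(u',i')$ with $i'$ uniform. Otherwise, it is $z_c$ with probability $(2+y')/3$ and $\circ$ with the remaining probability.

**The actor.** Choose smooth functions $\lambda,\chi:\mathbb R^\ell\to[0,1]$. The function $\lambda$ equals 1 on the ball of radius $1/2$ and vanishes outside the open unit ball. The function $\chi$ equals 1 at the origin and vanishes outside the ball of radius $1/2$. Put $h(y)=\min\{(2+17y)/16,\,15/16\}$. We specify $\pi_\vartheta$ by its mean action:

$$\mathbb E[A\mid(u,i)]=\sum_{c\in\mathcal C}\lambda(\vartheta-c)\,c_i\,h(c^\top u/\ell),\qquad \mathbb E[A\mid z_c]=\tfrac12\chi(\vartheta-c).$$

At most one summand is nonzero. All means lie in $[-15/16,15/16]$, so all action probabilities are at least $1/32$.

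**Realizability.** Fix the MDP $c$ and a parameter $\vartheta$. Subtract $H/2$ from all values, and mark the result with a tilde. The absorbing states have values $H/2$, $-H/2$ and $0$. Every test state has $\tilde Q(z,a)=\gamma Ha/2$. Put $\kappa=\tilde V(z_c)=\gamma H\chi(\vartheta-c)/4$. We claim that

$$\tilde Q((u,i),a)=\gamma\kappa(2+y')/3. \tag{11}$$

It suffices to check the Bellman equation, whose solution is unique. The check is immediate if $\kappa=0$ or $y'\ge3/4$.

Otherwise, $\lambda(\vartheta-c)=1$ and $h(y')=(2+17y')/16$. Let $y''$ be the overlap with $c$ after the next action. Averaging over the next coordinate and action,

$$\mathbb E[2+y'']=2+y'+\frac{h(y')-y'}{\ell}=(2+y')\Big(1+\frac1{16\ell}\Big)=\frac{2+y'}{\gamma}.$$

This is the Bellman equation for (11).

Consequently, $Q^{\pi_\vartheta}=\phi^\top\omega$ with

$$\phi=\frac1{\sqrt3}\Big(1,\ \mathbb 1_{\rm walk},\ \mathbb 1_{\rm walk}\frac{u'}{\sqrt\ell},\ a\mathbb 1_{\rm test},\ \mathbb 1_\top-\mathbb 1_\bot\Big),\qquad \omega=\sqrt3\Big(\frac H2,\ \frac{2\gamma\kappa}3,\ \frac{\gamma\kappa c}{3\sqrt\ell},\ \frac{\gamma H}2,\ \frac H2\Big).$$

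Here $\|\phi\|\le1$ and $\|\omega\|\le2H$, which proves (i). At $\vartheta=c$, equation (11) gives $J\ge1/2+\gamma^2/12\ge1/2+1/16$, which proves (ii).

**Indistinguishability.** Consider a reference MDP in which the walk always continues. It differs from MDP $c$ only at state-action pairs whose updated string lies in target $c$. We can therefore couple the learner's two runs until the reference run queries such a pair. The targets are disjoint, so the probabilities of these events sum to at most $T$ over $c$.

Now fix any output policy. Let $\tau_c$ be the first time its updated string lies in target $c$ in the reference MDP, with $\gamma^\infty=0$. In MDP $c$, its return is at most $1/2+\mathbb E[\gamma^{\tau_c}]/2$. The finite hitting times are distinct, so $\sum_c\gamma^{\tau_c}\le H$. The policy can thus have return at least $1/2+1/32$ in at most $16H$ of the MDPs.

The learner's success probabilities sum to at most $T+16H$ over the $N$ MDPs, which proves (iii). ∎
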